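# Limits of Piecewise Quadratic Approximate Dynamic Programming for Input-Constrained Linear Systems: Domain of Attraction and Network Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dynamic programming (ADP) can replace the prediction horizon of a constrained linear quadratic regulator by a convex piecewise quadratic network with one hidden layer. This paper studies what the best such network can stabilize when only the inputs are constrained and the state matrix is invertible. If there is one input, or if the inputs act independently on the unstable modes, then some finite network stabilizes the whole stabilizable set if and only if the closure of that set is a polyhedron. When the closure is not a polyhedron, no differentiable convex terminal cost succeeds, whatever the horizon. We then consider controllable single-input plants with symmetric input bounds whose $d\ge3$ unstable eigenvalues are real, positive and distinct. For these plants, the least width that stabilizes the stabilizable set scaled by $1-\varepsilon$ is $\Theta(\log^{d-2}(1/\varepsilon))$. The lower bound holds for every choice of weights, and the upper bound is constructive.

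## 1 Introduction

### 1.1 Background

Model predictive control (MPC) may need a long horizon to stabilize states near the boundary of the stabilizable set $\bar X$. He, Shi, van den Boom and De Schutter [1] shorten the horizon to one. Their cost-to-go is the Riccati quadratic plus a nonnegative sum of squared rectified linear units. They prove stability when this network has a small relative error with respect to the optimal value function, and they observe that the domain of attraction can be all of $\bar X$. For their example with input constraints only, however, they certify just a sublevel set. In that setting the value function of an unstable plant blows up at the boundary of $\bar X$, so no network has a small relative error on $\bar X$. This leaves open whether the restriction comes from the certificate or from the controller itself, and how many units a large domain of attraction requires.

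Related work mostly gives sufficient conditions. Other learned convex terminal costs are tested in [2]. The schemes in [3–5] enlarge the domain of attraction by means of polyhedral terminal constraints. Network sizes that suffice for approximating an MPC policy with closed-loop guarantees are derived in [6]. None of these works bounds from below the size of a terminal cost that is only required to stabilize.

More is known for saturated feedback. Stabilizable plants without eigenvalues outside the unit circle are globally stabilized by nested saturations [7,8]. With two unstable poles, simple saturated laws stabilize any compact part of $\bar X$ [9]. With three, saturated linear feedback can fail in continuous time [10]. The boundary of $\bar X$ in discrete time is described in [11].

### 1.2 Novelties and contributions

We keep the network and the online problem of [1] and allow any admissible weights. There are no state constraints, and $d$ is the number of eigenvalues outside the unit circle. The contributions are as follows.

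(1) *An exact criterion.* Suppose that the state matrix is invertible, and that there is one input or the input matrix of the unstable subsystem has full column rank. Then a network with domain of attraction $\bar X$ exists if and only if the closure of $\bar X$ is a polyhedron (Corollary 1). For one input, this means that some power of the unstable block is a multiple of the identity. Necessity extends to all differentiable convex terminal costs and all horizons (Theorem 3).

(2) *A tight width bound.* Suppose that the plant is controllable, with one symmetrically bounded input and an invertible state matrix, and that its $d\ge3$ unstable eigenvalues are real, positive and distinct. Then $\Theta(\log^{d-2}(1/\varepsilon))$ units are necessary and sufficient to stabilize $(1-\varepsilon)\bar X$ (Theorems 2 and 4). If all modes are unstable, MPC needs only a horizon $O(\log(1/\varepsilon))$. For $d\ge4$, the network is then asymptotically larger than the problem it replaces.

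(3) *A general construction.* Under the input condition in (1), $O(\log^d(1/\varepsilon))$ units suffice for any spectrum (Theorem 1). No approximation hypothesis is needed.

To our knowledge, neither the criterion nor matching width bounds were known. We borrow nested saturations from [7,8], nested controllable sets and switching surfaces from minimum-time control [12,13], and the sign-change description of boundary points from [11]. Using widely separated weights to encode priorities is also a familiar device.

## 2 Preliminaries

**Notations:** The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. The spectral radius is $\rho(\cdot)$, and a matrix is Schur if $\rho<1$. Sums of sets are Minkowski sums, and $[g]$ is the segment from $-g$ to $g$. We write $t_+=\max\{t,0\}$. The map $\mathrm{sat}_\eta$ clips each component to $[-\eta,\eta]$, and $\mathrm{dz}_\eta(s)=s-\mathrm{sat}_\eta(s)$. The letters $c,K$ denote positive constants that may change from line to line.

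### 2.1 Infinite-horizon control and the one-step law

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U\subset\mathbb R^m,\tag{1}$$
with stage cost $x^TQx+u^TRu$. The following holds throughout.

**Assumption A1:** $(A,B)$ is stabilizable, $B$ has full column rank, $Q,R\succ0$, and $\mathcal U$ is a compact polytope with the origin in its interior.

Let $P^*$ be the positive definite solution of the Riccati equation of the unconstrained linear quadratic regulator (LQR). A *network* of width $M$ is a function
$$\hat J(x)=x^TP^*x+\sum_{i=1}^Mr_i(W_ix+b_i)_+^2,\qquad r_i\ge0,\quad b_i<0,\tag{2}$$
as in [1]. Each summand is a *unit*. For $\eta>0$, the function $\mathrm{dz}_\eta(q^Tx)^2$ consists of two units.

For a differentiable convex $V:\mathbb R^n\to\mathbb R$, define
$$\kappa_V(x)=\arg\min_{u\in\mathcal U}\;u^TRu+V(Ax+Bu).\tag{3}$$
The minimizer is unique and continuous in $x$. Let $\mathcal D(V)$ be the set of initial states that $\kappa_V$ drives to zero. Since $\kappa_{\hat J}$ equals the LQR law near the origin, $\mathcal D(\hat J)$ is the domain of attraction of an exponentially stable equilibrium.

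### 2.2 The stabilizable set

Let $\bar X$ be the set of states with finite optimal cost, so that $\mathcal D(V)\subseteq\bar X$. Choose coordinates $x=(z,v)$ with $z\in\mathbb R^d$, in which $A=\mathrm{diag}(A_u,A_c)$ and $B$ has row blocks $B_u,B_c$. Here all eigenvalues of $A_u$ have modulus above one, and $\rho(A_c)\le1$. Put
$$\mathcal W=-B_u\mathcal U,\qquad \mathcal Z=\sum_{k\ge1}A_u^{-k}\mathcal W,\qquad\text{so that}\quad A_u\mathcal Z=\mathcal Z+\mathcal W.\tag{4}$$
As $(A_u,B_u)$ is controllable, $\mathcal Z$ is a convex body with the origin in its interior. It is standard [9,11] that
$$\bar X=\mathrm{int}(\mathcal Z)\times\mathbb R^{n-d}.\tag{5}$$
Indeed, $\bar X$ is open, and $x_t\to0$ forces $z_0\in\mathcal Z$. Conversely, any $z_0\in\mathrm{int}(\mathcal Z)$ can be steered to zero in finite time. One then stabilizes $z$ by linear feedback and uses the fact that a stabilizable system with spectral radius at most one can be driven to zero by arbitrarily small inputs [8].

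Because $\bar X$ is open, adding the constraint $Ax+Bu\in\bar X$ to (3) cannot help. If the constrained problem has a minimizer, it equals $\kappa_V(x)$.

**Lemma 1** *Let $d\ge1$. The set $\mathcal Z$ is a polytope if and only if*

*(P) every edge direction of $\mathcal W$ is an eigenvector of some positive power of $A_u$.*

*If (P) holds, $\mathcal Z$ and $A_u\mathcal Z$ have the same normal fan. If (P) fails, some linear functional is maximized at a single point of $\mathcal Z$ and along an edge of $\mathcal W$.*

**Proof** Under (P), the edges of the sets $A_u^{-k}\mathcal W$ have finitely many directions in total. The support function of $\mathcal Z$ is linear on each cone cut out by the hyperplanes orthogonal to these directions, so $\mathcal Z$ is a polytope. If $\mathcal Z$ is a polytope, the fan of $A_u\mathcal Z=\mathcal Z+\mathcal W$ refines that of $\mathcal Z$. The two polytopes have equally many vertices, so the fans coincide.

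If (P) fails, some edge direction has an infinite forward orbit under $A_u$. Let $e$ be the last member of this orbit that is an edge direction of $\mathcal W$. Then $e$ is parallel to no edge of any $A_u^{-k}\mathcal W$ with $k\ge1$. The vectors that expose a given edge of $\mathcal W$ with direction $e$ form a nonempty relatively open subset of $e^\perp$. By avoiding countably many proper subspaces of $e^\perp$, we find such a vector that exposes a vertex of every $A_u^{-k}\mathcal W$, $k\ge1$. It exposes a point of $\mathcal Z$ and an edge of $A_u\mathcal Z$. By the first paragraph, $\mathcal Z$ is not a polytope. ∎

For $m=1$, controllability of $(A_u,B_u)$ shows that (P) holds exactly when some positive power of $A_u$ is a multiple of the identity.

### 2.3 Problem formulation

We ask when $\mathcal D(\hat J)=\bar X$ is possible. We also ask how the least width
$$M^*(\varepsilon)=\min\{M:\ \mathcal D(\hat J)\supseteq X_\varepsilon\text{ for some network of width }M\},\qquad X_\varepsilon=(1-\varepsilon)\mathcal Z\times\mathbb R^{n-d},$$
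grows as $\varepsilon\to0$ for a fixed plant. The following assumptions are used only where stated.

**Assumption A2:** Either $m=1$, or $d\ge1$ and $B_u$ has full column rank.

**Assumption A3:** $m=1$, $\mathcal U=[-1,1]$, $(A,B)$ is controllable, $d\ge3$, and the eigenvalues of $A_u$ are $1<\lambda_1<\dots<\lambda_d$.

## 3 Network design

### 3.1 Reduction to an auxiliary law

Fix input coordinates in which $R$ and $H=B^TP^*B$ are both diagonal. For a matrix $C$ with $CB=I$, put $F(C)=(I-BC)A$. Let $C^*=H^{-1}B^TP^*$. The point $F(C^*)x$ minimizes $y^TP^*y$ over $y\in Ax+B\mathbb R^m$, so $F(C^*)$ is Schur.

**Definition 1** A *design* for a set $X$ consists of a matrix $C_0$ with $C_0B=I$ and $\rho(F(C_0))\le1$, a sum of units $\Psi$, and a number $\delta>0$, with the following property. For all $x_0\in X$ and all sequences with $|e_t|_\infty\le\delta$, the law
$$u_t=\arg\min_{u\in\mathcal U}\;|C_0(Ax_t+Bu)|^2+\Psi(Ax_t+Bu)+2e_t^Tu\tag{6}$$
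gives $u_t\in\mathrm{int}(\mathcal U)$ and $\Psi(x_{t+1})=0$ for all large $t$.

We show that every design can be completed to a stabilizing network. The first lemma is the usual passivity estimate behind nested saturations.

**Lemma 2** *Let $\Theta\in\mathbb R^{k\times k}$ and $\Gamma\in\mathbb R^{k\times m}$ with $\|\Gamma\|\le1$. Suppose that $\|\Theta\|<1$, or that $\Theta$ is orthogonal and $(\Theta,\Gamma)$ is controllable. Let $\phi$ be the projection onto a box with the origin in its interior. Then $(I-\Gamma\Gamma^T)\Theta$ is Schur. Moreover, there is a $K$ such that, for all small $\delta$, every solution of*
$$\zeta_{t+1}=\Theta\zeta_t+\Gamma\big(\phi(-\Gamma^T\Theta\zeta_t)+e_t\big),\qquad|e_t|_\infty\le\delta,$$
*satisfies $\limsup|\zeta_t|\le K\delta$.*

**Proof** First let $e_t\equiv0$, and put $p_t=-\Gamma^T\Theta\zeta_t$. From $|\phi(p)|^2\le p^T\phi(p)$ we get
$$|\zeta_{t+1}|^2\le|\Theta\zeta_t|^2-p_t^T\phi(p_t)\le|\Theta\zeta_t|^2-c\min\{|p_t|,|p_t|^2\}.$$
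In the orthogonal case, $|p_t+\Gamma^T\Theta^{t+1}\zeta_0|\le\sum_{s<t}|p_s|$, so controllability gives $\max_{t<k}|p_t|\ge c|\zeta_0|$. In both cases, therefore, $|\zeta_k|\le|\zeta_0|-c\min\{1,|\zeta_0|\}$ for some $c\in(0,1]$. Taking $\zeta_0$ small proves the Schur property.

The dynamics are globally Lipschitz, so disturbances add at most $K\delta$ to this $k$-step bound. Iterating gives $\limsup|\zeta_t|\le K\delta/c$ when $K\delta<c$. ∎

For matrices with $CB=C'B=I$, write $C\to C'$ if there is a $\delta\in(0,\frac12]$ such that every solution of
$$x_{t+1}=F(C)x_t+B\big(\mathrm{sat}_1((C-C')Ax_t)+e_t\big),\qquad|e_t|_\infty\le\delta,\tag{7}$$
satisfies $|(C-C')Ax_t|_\infty\le\frac12$ for all large $t$. We call this a *link* with tolerance $\delta$.

**Lemma 3** *If $C_0B=I$ and $\rho(F(C_0))\le1$, there is a chain $C_0\to C_1\to\dots\to C_L=C^*$. If $m=1$ and $(A,B)$ is controllable, one can take $L\le2n-2$.*

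**Proof** *Moving an eigenvalue.* Let $\lambda$ be an eigenvalue of $F(C)$ with $0<|\lambda|\le1$, and suppose it has a left eigenvector that does not annihilate $B$. Let $T$ be this row vector if $\lambda$ is real. Otherwise let the two rows of $T$ be its real and imaginary parts. Then $TF(C)=\Theta T$, where $\Theta$ is $|\lambda|$ times an orthogonal matrix. Scale $T$ so that $\Gamma=TB$ has norm one. The pair $(\Theta,\Gamma)$ is controllable.

Put $C'=C+\Gamma^TT(I-BC)$. Then $C'B=I$ and $(C-C')A=-\Gamma^T\Theta T$. Lemma 2 with $\zeta=Tx$ gives $C\to C'$. In $F(C')=F(C)-B\Gamma^T\Theta T$, the eigenvalues of $\Theta$ are replaced by those of the Schur matrix $(I-\Gamma\Gamma^T)\Theta$. By stabilizability, finitely many such moves remove all eigenvalues from the unit circle.

*Connecting Schur matrices.* In coordinates with $B=(0\;\,I)^T$ we have $C=(-E\;\,I)$. The nonzero eigenvalues of $F(C)$ are then those of $A_{11}+A_{12}E$. The stabilizing gains $E$ form a connected set, since they are the image under $(\Sigma,Y)\mapsto Y\Sigma^{-1}$ of the convex set defined by
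$$\begin{pmatrix}\Sigma&A_{11}\Sigma+A_{12}Y\\(A_{11}\Sigma+A_{12}Y)^T&\Sigma\end{pmatrix}\succ0.$$
If $F(\bar C)$ is Schur and $C,C'$ are close to $\bar C$, the undisturbed system (7) contracts a suitable norm, so $C\to C'$. Connectedness now completes the chain.

*Counting links.* Let $m=1$ and let $(A,B)$ be controllable. Every nonzero eigenvalue can then be moved. Each move lowers the number of nonzero eigenvalues, because $I-\Gamma\Gamma^T$ is singular. As $CF(C)=0$, at most $n-1$ moves make $F(C)$ nilpotent. By uniqueness of single-input pole placement for $(A_{11},A_{12})$, the moves starting from $C_0$ and from $C^*$ end at the same matrix.

The moves starting from $C^*$ have $\|\Theta\|<1$ and can be reversed. Indeed, (7) for $C'\to C$ gives $\zeta_{t+1}=(I-\vartheta_t\Gamma\Gamma^T)\Theta\zeta_t+\Gamma e_t$ with $\vartheta_t\in[0,1]$, which contracts up to the disturbance. Hence $2n-2$ links suffice. ∎

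**Proposition 1** *Given a design $(C_0,\Psi,\delta)$ for $X$, there is a network with $\mathcal D(\hat J)\supseteq X$. It has $2m(L+1)$ more units than $\Psi$, where $L$ is the length of the chain in Lemma 3.*

**Proof** Let $\delta_j$ be the tolerance of $C_j\to C_{j+1}$. Set $\eta_0=\delta/3$ and $\eta_{j+1}=\delta_j\eta_j/3$. Choose $\tau\ge\|H\|$ with $|Ru|_\infty\le\tau\eta_L$ on $\mathcal U$, and put $\tau_j=2^{L-j}\tau$. Define
$$V_L(y)=y^TP^*y+\sum_{i=1}^m(\tau-H_{ii})\,\mathrm{dz}_{\eta_L}((C^*y)_i)^2,$$
$$V_j(y)=V_{j+1}(y)+\tau_{j+1}\big|\mathrm{dz}_{2\eta_j}((2C_j-C_{j+1})y)\big|^2,\qquad\hat J=V_0+\tau_0\Psi.$$
Downward induction on $j$ gives, for all $y$,
$$\tfrac12B^T\nabla V_j(y)=\tau_j\big(C_jy+w_j(y)\big),\qquad|w_j(y)|_\infty\le2\eta_j,\tag{8}$$
where $w_L=-(I-H/\tau)\,\mathrm{sat}_{\eta_L}(C^*y)$ and $2w_j=w_{j+1}-\mathrm{sat}_{2\eta_j}((2C_j-C_{j+1})y)$.

Consider a trajectory of $\kappa_{\hat J}$ that starts in $X$. We claim that, for $j=0,\dots,L$,
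$$Ru_t+\tfrac12B^T\nabla V_j(x_{t+1})=0\quad\text{for all large }t.\tag{9}$$
By (8), the optimality condition of (3) is that of (6) with $e_t=w_0(x_{t+1})+Ru_t/\tau_0$, and $|e_t|_\infty\le\delta$. Definition 1 therefore gives (9) for $j=0$.

Assume (9) for some $j<L$. Put $s=C_jx_{t+1}$ and $p=(C_j-C_{j+1})Ax_t$. Then $x_{t+1}=F(C_j)x_t+Bs$ and $(2C_j-C_{j+1})x_{t+1}=s+p$. Equation (9) gives
$$|2s-\mathrm{sat}_{2\eta_j}(s+p)|_\infty\le3\eta_{j+1}.$$
In each component, the map $s\mapsto2s-\mathrm{sat}_{2\eta_j}(s+p)$ has slope at least one and vanishes at $\mathrm{sat}_{\eta_j}(p)$. Hence $|s-\mathrm{sat}_{\eta_j}(p)|_\infty\le\delta_j\eta_j$, so $x_t/\eta_j$ solves (7). Eventually $|p|_\infty\le\eta_j/2$, and thus $|s+p|_\infty<2\eta_j$. The units of $V_j-V_{j+1}$ are then inactive, which proves (9) for $j+1$.

For $j=L$ and $s=C^*x_{t+1}$, equation (9) reads
$$(R+H)s+(\tau I-H)\,\mathrm{dz}_{\eta_L}(s)=RC^*Ax_t.$$
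Since $R$ and $H$ are diagonal, each $|s_i|$ is at most its value under the LQR input. Moreover, $x_{t+1}^TP^*x_{t+1}-s^THs$ does not depend on the input. Hence $x_{t+1}^TP^*x_{t+1}\le x_t^TP^*x_t-x_t^TQx_t$ for large $t$, and $x_t\to0$. ∎

### 3.2 Networks built from nested polytopes

**Theorem 1** *Under Assumptions A1 and A2, $M^*(\varepsilon)=O(\log^d(1/\varepsilon))$. If $d=0$ or (P) holds, some network has $\mathcal D(\hat J)=\bar X$.*

**Proof** By Proposition 1, it suffices to construct designs in which $C_0$ does not depend on $\varepsilon$.

*Step 1: the case $d=0$.* Here $m=1$. If $A$ has an eigenvalue on the unit circle, form $T$ from a left eigenvector as in Lemma 3. Otherwise take an invertible $T$ with $\|TAT^{-1}\|<1$. In both cases $TA=\Theta T$, and we scale $\Gamma=TB$ to norm one. Put $C_0=\Gamma^TT$ and $\Psi=0$. Then (6) projects $-\Gamma^T\Theta Tx_t-e_t$ onto $\mathcal U$. By Lemma 2, this is a design for $\mathbb R^n$ when $\delta$ is small.

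*Step 2: adding a layer.* Let $d\ge1$. Choose $C_u$ with $C_uB_u=I$ such that $F_u=(I-B_uC_u)A_u$ is Schur, for example the analogue of $C^*$ for $(A_u,B_u)$. Put $C_0=(C_u\;\,0)$. Then $F(C_0)$ is block triangular with diagonal blocks $F_u$ and $A_c$. We let $\Psi$ depend only on $z$, so (6) involves only $z$.

By approximating a small Lyapunov ellipsoid, choose a polytopic neighborhood $S_0$ of the origin with $F_uS_0\subset\mathrm{int}(S_0)$ and $-C_uA_uS_0\subset\mathrm{int}(\mathcal U)$. Fix $\delta$ so small that, on a neighborhood of $S_0$, the input $-C_uA_uz-e$ is interior to $\mathcal U$ and leads into $S_0$ whenever $|e|_\infty\le\delta$. This input solves (6) if $\Psi$ vanishes on $S_0$. It thus suffices to make all trajectories reach $S_0$.

Call $(\Psi,S)$ *good* if $\Psi$ vanishes on $S_0$, and $S\supseteq S_0$ is a polytope with a neighborhood $O$ from which every trajectory of (6) lies in $S$ for $t\ge1$ and reaches $S_0$. The pair $(0,S_0)$ is good. Adding units that vanish on $S$ does not change the trajectories starting in $O$.

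Write $\mathrm{Pre}(S)=A_u^{-1}(S+\mathcal W)$. Let $(\Psi,S)$ be good, and let $S'$ be a polytope with
$$S\subset\mathrm{int}(S'),\qquad S'\subset\mathrm{int}(\mathrm{Pre}(S)).\tag{10}$$
Let $\Psi_S$ be the sum of the squared violations of the facet inequalities of $S$, and add $\mu\Psi_S$ to $\Psi$. For $z_t\in\mathrm{Pre}(S)$, comparison with an input that leads into $S$ gives $\Psi_S(z_{t+1})\le K/\mu$. For large $\mu$ this forces $z_{t+1}\in O\cap S'$. Hence $(\Psi+\mu\Psi_S,S')$ is good.

*Step 3: the width bound.* Put $S_{2j}=\mathrm{Pre}^j(S_0)$ and $S_{2j+1}=\frac12(S_{2j}+S_{2j+2})$. Then $\mathrm{Pre}(S_j)=S_{j+2}$. Since $S_0\subset\mathrm{int}(S_2)$, consecutive sets satisfy (10). As $S_{2j}\supseteq\sum_{k=1}^jA_u^{-k}\mathcal W$, the set $(1-\varepsilon)\mathcal Z$ is covered after $O(\log(1/\varepsilon))$ layers. The polytope $S_j$ has $O(j+1)$ edge directions and hence $O((j+1)^{d-1})$ facets. Summing over $j$ gives the bound.

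*Step 4: geometry under (P).* Write $\mathcal Z=\{z:q_i^Tz\le1,\ i=1,\dots,n_f\}$ without redundancy, and let $h_i=\max_{w\in\mathcal W}q_i^Tw$. By Lemma 1, $A_u\mathcal Z$ has the same facet normals, with offsets $1+h_i$. Thus $q_i^TA_u=(1+h_i)q_{\pi(i)}^T$ for a permutation $\pi$. The product of the $1+h_i$ over a cycle of $\pi$ is an eigenvalue of a power of $A_u$, so it exceeds one.

Consequently, suitable positive multiples $\sigma_i(z)$ of $1-q_i^Tz$ and $\ell_i(u)$ of $h_i+q_i^TB_uu$ satisfy
$$\sigma_i(A_uz+B_uu)=\theta_i\sigma_{\pi(i)}(z)-\ell_i(u),\qquad\ell_i\ge0\text{ on }\mathcal U,\tag{11}$$
where $\theta_i>1$ is the geometric mean over the cycle of $i$. Put $\sigma=\min_i\sigma_i$ and $\theta=\min_i\theta_i$.

We claim that there is an $\eta\in(0,\sigma(0))$ such that every $z\in\mathcal Z$ has an input $u^\circ\in\mathcal U$ with
$$\ell_i(u^\circ)=0\quad\text{or}\quad\sigma_i(A_uz+B_uu^\circ)\ge2\eta\qquad\text{for each }i.\tag{12}$$
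Let $q$, possibly zero, expose the face of $\mathcal Z+\mathcal W$ that has $A_uz$ in its relative interior. Relative interiors add under Minkowski sums. Hence there is a $u^\circ$ for which $y=A_uz+B_uu^\circ$ lies in the relative interior of the face of $\mathcal Z$ exposed by $q$. The fans coincide, so the normal cone of $\mathcal Z$ at $y$ equals that of $A_u\mathcal Z$ at $A_uz$. Therefore $\sigma_i(y)=0$ implies $\sigma_{\pi(i)}(z)=0$, and then $\ell_i(u^\circ)=0$ by (11). The other slacks $\sigma_i(y)$ are positive and remain so near $z$ with the same $u^\circ$. Compactness gives (12).

Let $S=\{\sigma\ge\eta\}$. By (11) and (12), $\{\sigma\ge\eta/\theta\}\subseteq\mathrm{Pre}(S)$, so $S\subset\mathrm{int}(\mathrm{Pre}(S))$. Take $S_0\subset\mathrm{int}(S)$ in Step 2. The map $\mathrm{Pre}$ commutes with Minkowski convex combinations. Hence the polytopes $(1-s)S_0+sS$ satisfy (10) along a fine partition of $0\le s\le1$, and we obtain a good pair $(\Psi,S)$.

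*Step 5: the last layer.* Add $\mu\sum_i(\eta-\sigma_i)_+^2$ to $\Psi$. Let $z_t\in\mathcal Z$ and put $a_i=2\mu(\eta-\sigma_i(z_{t+1}))_+$. Optimality in (6) gives
$$\sum_ia_i\big(\ell_i(u_t)-\ell_i(u)\big)\le\Lambda|u-u_t|\qquad\text{for all }u\in\mathcal U,\tag{13}$$
where $\Lambda$ does not depend on $z_t$, $e_t$ or $\mu$. For $u=u^\circ$, all terms on the left are nonnegative. Those with $\ell_i(u^\circ)\ne0$ are at least $a_i\eta$. For these indices, $a_i\le\alpha_0:=\Lambda\,\mathrm{diam}(\mathcal U)/\eta$.

Hoffman's bound [14] provides a constant $K_H$ with the following property. For every index set $I$ for which $\{u\in\mathcal U:\ell_i(u)=0,\ i\in I\}$ is nonempty, the distance from $u_t$ to this set is at most $K_H\sum_{i\in I}\ell_i(u_t)$. Choose an increasing sequence with $\alpha_{k+1}>K_H(\Lambda+\alpha_k\sum_i|\nabla\ell_i|)$. One of the intervals $(\alpha_k,\alpha_{k+1}]$, $0\le k\le n_f$, contains no $a_i$. Take $I=\{i:a_i>\alpha_{k+1}\}$. The set above contains $u^\circ$, and inserting its point nearest to $u_t$ into (13) gives
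$$\alpha_{k+1}\sum_{i\in I}\ell_i(u_t)\le K_H\Big(\Lambda+\alpha_k\sum_i|\nabla\ell_i|\Big)\sum_{i\in I}\ell_i(u_t).$$
So every index satisfies $\ell_i(u_t)=0$ or $a_i\le\alpha_{n_f}$. By (11),
$$\sigma(z_{t+1})\ge\min\{\theta\sigma(z_t),\ \eta-\alpha_{n_f}/(2\mu)\}.$$
For large $\mu$, every trajectory from $\mathrm{int}(\mathcal Z)$ therefore enters the neighborhood $O$ of $S$ and then reaches $S_0$. This is a design for $\bar X$. ∎

### 3.3 A narrower network for real unstable eigenvalues

Under Assumption A3 we can save two logarithmic factors. We steer toward a slowly contracting segment instead of the origin, and we penalize only a few facets of each controllable set.

Take $A_u$ diagonal and put $\nu=d-2$. A *tuple* $\mathbf k$ is a list of integers $1\le k_1<\dots<k_\nu$, and its sign pattern is $s_{\mathbf k}(k)=(-1)^{\#\{i:\,k_i<k\}}$. We use Descartes' rule in the following form. A nontrivial combination of $d$ distinct real exponentials has at most $d-1$ real zeros, counted with multiplicity. If it has $d-1$ distinct zeros, it therefore changes sign exactly at those points.

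**Theorem 2** *Under Assumptions A1 and A3, $M^*(\varepsilon)\le2\binom N{d-2}+4n-2$ for some $N=O(\log(1/\varepsilon))$.*

**Proof** For $\beta\in(0,1)$, define
$$g_k=\beta^kA_u^{-k}B_u,\qquad\bar g_j=\sum_{k>j}g_k,\qquad\mathcal T_j=[g_1]+\dots+[g_j]+[\bar g_j].$$
Then
$$\mathcal T_j\subseteq\mathcal T_{j+1},\qquad A_u\mathcal T_{j+1}=\beta(\mathcal T_j+[B_u]).\tag{14}$$
On unit vectors, the support function of $\mathcal Z$ exceeds that of $\mathcal T_N$ by at most $K(1-\beta+\lambda_1^{-N})$. Fix $\beta$ near one and $N=O(\log(1/\varepsilon))$, $N>\nu$, such that $\mathcal T_N\supseteq(1-\varepsilon)\mathcal Z$. For $q\ne0$, put $f_q(t)=\beta^tq^TA_u^{-t}B_u$. By controllability, this combination of exponentials is nontrivial.

*Step 1: the units.* For a tuple $\mathbf k$, take $q\ne0$ orthogonal to $g_{k_1},\dots,g_{k_\nu}$ and $\bar g_{k_\nu}$. Since $\sum_{k>k_\nu}f_q(k)=0$, the function $f_q$ has a zero beyond $k_\nu+1$. Together with $k_1,\dots,k_\nu$, this accounts for all its zeros. In particular $f_q(0)\ne0$, so there is a unique such vector $q_{\mathbf k}$ with $q_{\mathbf k}^TB_u=1$. It satisfies
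$$s_{\mathbf k}(k)\,q_{\mathbf k}^Tg_k\ge0\quad(1\le k\le k_\nu),\qquad(-1)^\nu q_{\mathbf k}^T\bar g_j\le0\quad(j\ge k_\nu).\tag{15}$$
The second inequality holds because, beyond $k_\nu$, the sequence $(-1)^\nu q_{\mathbf k}^Tg_k$ is first positive and then negative, and sums to zero.

Let $h_{\mathbf k}=\sum_{k=1}^{k_\nu}|q_{\mathbf k}^Tg_k|$, which is the maximum of $|q_{\mathbf k}^Tz|$ on $\mathcal T_{k_\nu}$. It is zero only for $\mathbf k=(1,\dots,\nu)$. For that tuple, put $C_u=q_{\mathbf k}^T$. Then $\mathcal T_\nu$ spans $\ker C_u$. Since $C_ug_{\nu+1}\ne0$, the sets $\mathcal T_j$ with $j>\nu$ are full-dimensional. Define
$$C_0=(C_u\;\,0),\qquad\Psi(z)=\sum_{\mathbf k:\ \nu<k_\nu\le N}\mu^{k_\nu-\nu}\,\mathrm{dz}_{h_{\mathbf k}}(q_{\mathbf k}^Tz)^2,\qquad\mu\ge1.$$
The function $\Psi$ has at most $2\binom N\nu$ units and vanishes on $\mathcal T_{\nu+1}$.

*Step 2: a sign property.* Let $\nu\le j\le N$. Let $y\in\mathcal T_j$ satisfy $y+sB_u\notin\mathcal T_j$ for all $s>0$. We claim that there is a tuple $\mathbf k$ with $k_\nu\le j$ such that
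$$q_{\mathbf k}^Ty\ge h_{\mathbf k},\qquad q_{\mathbf k'}^Ty\ge-h_{\mathbf k'}\quad\text{whenever }k'_\nu\ge k_\nu.\tag{16}$$

We first find $\mathbf k$ and a representation $y=\sum_{k\ge1}\omega_kg_k$ with $|\omega_k|\le1$ such that

- $\omega_k=s_{\mathbf k}(k)$ for all $k<k_\nu$ that are not entries of $\mathbf k$;
- $(-1)^\nu\omega_k$ is nonincreasing for $k>k_\nu$.

The definition of $\mathcal T_j$ gives a representation in which $\omega_k$ is constant for $k>j$. If $j=\nu$, it has both properties with $\mathbf k=(1,\dots,\nu)$.

If $j>\nu$, then $y$ lies on a facet of $\mathcal T_j$ whose outer normal $q$ has $f_q(0)>0$. This normal is orthogonal to $\nu+1$ generators of $\mathcal T_j$. Hence $f_q$ has exactly $\nu+1$ zeros, and the first $\nu$ of them form a tuple $\mathbf k$ with $k_\nu\le j$. The last zero lies beyond $j$ if $\bar g_j$ is one of these generators, and it is an integer at most $j$ otherwise. On the facet, the coefficient of any generator $g$ with $q^Tg\ne0$ is the sign of $q^Tg$. This gives the first property. For $k>k_\nu$, the sequence $(-1)^\nu\omega_k$ has the form $1,\dots,1,a,a,\dots$ in the first case and $1,\dots,1,a,-1,-1,\dots$ in the second, with $|a|\le1$. This gives the second property.

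For $k'_\nu\ge k_\nu$, summation by parts and (15) now yield
$$\sum_{k>k'_\nu}\omega_k\,q_{\mathbf k'}^Tg_k=\sum_{k>k'_\nu}(\omega_{k+1}-\omega_k)\,q_{\mathbf k'}^T\bar g_k\ge0.$$
The terms with $k\le k'_\nu$ sum to at least $-h_{\mathbf k'}$, and to exactly $h_{\mathbf k}$ when $\mathbf k'=\mathbf k$. This proves (16).

*Step 3: one time step.* Let $\gamma>0$ and $\delta=\gamma/2$. Take $\mu\ge2K_0/\gamma$, where $K_0=\max_{y\in\mathcal T_N}\sum_{k'_\nu\le N}|q_{\mathbf k'}^Ty|$. We show that under (6), for $\nu\le j\le N$,
$$A_uz_t\in\mathcal T_j+[B_u]\quad\Longrightarrow\quad z_{t+1}\in\mathcal T_j+\gamma[B_u].\tag{17}$$
Suppose not. By symmetry, we may assume that $z_{t+1}=y+sB_u$ with $y$ as in Step 2 and $s>\gamma$. Half the derivative of the objective in (6) at $u_t$ equals
$$e_t+\sum_{k'_\nu\le N}\mu^{k'_\nu-\nu}\,\mathrm{dz}_{h_{\mathbf k'}}(q_{\mathbf k'}^Ty+s).$$
By (16), the terms with $k'_\nu\ge k_\nu$ are nonnegative, and the term for $\mathbf k$ is at least $\mu^{k_\nu-\nu}s$. So this expression is at least $\mu^{k_\nu-\nu}(s-K_0/\mu)-\delta>0$. But some admissible input leads into $\mathcal T_j$, and that input is smaller than $u_t$. This contradicts optimality.

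*Step 4: convergence.* By (14) and $\beta<1$, for small $\gamma$ we have
$$A_u(\mathcal T_j+\gamma[B_u])\subseteq\mathcal T_{\max\{j-1,\nu\}}+[B_u],\qquad\nu\le j\le N.$$
By (17), every trajectory from $\mathcal T_N$ enters $\mathcal T_\nu+\gamma[B_u]$ and stays there.

For $z\in\mathcal T_\nu$, (14) gives $A_uz=\beta(y+aB_u)$ with $y\in\mathcal T_\nu$ and $|a|\le1$. Hence $|C_uA_uz|\le\beta$, and $F_u=(I-B_uC_u)A_u$ maps $\mathcal T_\nu$ into $\beta\mathcal T_\nu\subset\mathrm{int}(\mathcal T_{\nu+1})$. Since $\mathcal T_\nu$ spans the range of $F_u$, this matrix is Schur, and so $\rho(F(C_0))\le1$.

If $\gamma$ is small enough, then on $\mathcal T_\nu+\gamma[B_u]$ the input $-C_uA_uz-e$ lies in $(-1,1)$ and leads into $\mathcal T_{\nu+1}$, where $\Psi=0$. It therefore solves (6). We have obtained a design for $X_\varepsilon$, and Proposition 1 adds at most $4n-2$ units. ∎

## 4 Analysis of the limits

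In this section $A$ is invertible. For fixed $z$, the map $v\mapsto-A_c^{-1}B_c\kappa_V(z,v)$ is continuous and bounded. By Brouwer's theorem,
$$\text{for every }z\text{ there is a }v\text{ such that the successor of }(z,v)\text{ has the form }(z^+,0).\tag{18}$$

### 4.1 Stability analysis

**Theorem 3** *Suppose that Assumption A1 holds, $A$ is invertible, $d\ge1$, and (P) fails. For every differentiable convex $V:\mathbb R^n\to\mathbb R$, the law $\kappa_V$ sends some state of $\bar X$ out of $\bar X$. The same holds for MPC with terminal cost $V$, no terminal constraint, and any finite horizon.*

**Proof** The closed-loop map is injective. Indeed, if $y$ is the successor of $x$, then $u=\kappa_V(x)$ is the unique minimizer of $u^TRu+\nabla V(y)^TBu$ on $\mathcal U$. So $y$ determines $u$, and hence also $x=A^{-1}(y-Bu)$.

Suppose that $\bar X$ is invariant. By continuity, so is $\mathcal Z\times\mathbb R^{n-d}$. By Lemma 1, some $q$ exposes a single point $\bar z$ of $\mathcal Z$ and an edge of $\mathcal W$. For each $w$ on this edge, $z=A_u^{-1}(\bar z+w)$ lies in $\mathcal Z$. Choose $v$ by (18). The successor has $z^+=\bar z+w-w'$ for some $w'\in\mathcal W$, so $q^Tz^+\ge q^T\bar z$. As $z^+\in\mathcal Z$, this forces $z^+=\bar z$. Infinitely many states thus have the successor $(\bar z,0)$, which contradicts injectivity.

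MPC with horizon $N$ applies $\kappa_{V_{N-1}}$, where $V_0=V$ and $V_{j+1}(x)=x^TQx+\min_{u\in\mathcal U}\{u^TRu+V_j(Ax+Bu)\}$. Each $V_j$ is convex. It is differentiable by Danskin's theorem, since the minimizer is unique. The first part therefore applies. ∎

Theorems 1 and 3 and Lemma 1 give the criterion.

**Corollary 1** *Suppose that Assumptions A1 and A2 hold and that $A$ is invertible. Some network has domain of attraction $\bar X$ if and only if the closure of $\bar X$ is a polyhedron, that is, if and only if $d=0$ or (P) holds.*

### 4.2 Complexity analysis

**Theorem 4** *Suppose that Assumptions A1 and A3 hold and that $A$ is invertible. Then $M^*(\varepsilon)=\Theta(\log^{d-2}(1/\varepsilon))$ as $\varepsilon\to0$.*

**Proof** Theorem 2 gives the upper bound. For the lower bound, we construct many small sets, each of which must be cut by some unit. We then show that a single unit cuts only boundedly many of them.

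Let $\mathcal D(\hat J)\supseteq X_\varepsilon$. Put $N=\lfloor c_0\log(1/\varepsilon)\rfloor$, where $c_0>0$ is small and depends only on the plant, and let $\varepsilon$ be small. In this proof $g_k=A_u^{-k}B_u$ and $f_q(t)=q^TA_u^{-t}B_u$. Scale the coordinates so that $\sum_{k\ge1}g_k=\mathbf 1$, the vector of ones. For tuples with $2\le k_1$ and $k_\nu\le N+d$, define
$$y_{\mathbf k}=\sum_{k\ge1}s_{\mathbf k}(k)g_k=\mathbf 1+2\sum_{i=1}^\nu(-1)^iA_u^{-k_i}\mathbf 1\in\mathcal Z.$$

*Step 1: the input is nearly forced.* Define $q_+$ and $q_-$ by
$$f_{q_\pm}(0)=\pm1,\qquad f_{q_\pm}(\mp1)=0,\qquad f_{q_\pm}(k_i)=0\quad(i=1,\dots,\nu).$$
By Descartes' rule, these systems are nonsingular and $s_{\mathbf k}(k)f_{q_\pm}(k)\ge0$ for all $k\ge1$. Both $q_+$ and $q_-$ are therefore outer normals of $\mathcal Z$ at $y_{\mathbf k}$.

Up to sign and a fixed nonzero factor, the determinant of either system is a Schur polynomial of degree $O(N)$ in $\lambda_1^{-1},\dots,\lambda_d^{-1}$. Schur polynomials have nonnegative integer coefficients, so the determinant has modulus at least $K^{-N}$. Cramer's rule gives $|q_\pm|\le K^N$.

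For $a\in\{0,\frac12\}$, take $z=(1-\varepsilon)A_u^{-1}(y_{\mathbf k}-aB_u)\in(1-\varepsilon)\mathcal Z$ and choose $v$ by (18). If $u$ is the applied input, then
$$z^+=(1-\varepsilon)y_{\mathbf k}+\big(u-(1-\varepsilon)a\big)B_u\in\mathcal Z.$$
Testing with $q_\pm$ gives $\pm(u-(1-\varepsilon)a)\le\varepsilon q_\pm^Ty_{\mathbf k}\le\varepsilon K^N$. For small $c_0$, both $|u-a|$ and $|z^+-y_{\mathbf k}|_\infty$ are at most $\sqrt\varepsilon$. In particular $u$ is interior, so $G(z^+)=-Ru$, where $G(z)=\frac12B^T\nabla\hat J(z,0)$. Thus, for $a\in\{0,\frac12\}$,
$$\text{some }z^+\text{ with }|z^+-y_{\mathbf k}|_\infty\le\sqrt\varepsilon\text{ satisfies }|G(z^+)+Ra|\le R\sqrt\varepsilon.\tag{19}$$
We also take $c_0$ so small that $\sqrt\varepsilon\,\lambda_d^N\to0$.

*Step 2: every cluster is cut.* For $2\le k_1$ and $k_\nu\le N$, the *cluster* of $\mathbf k$ is the union of the $d+1$ closed cubes of radius $\sqrt\varepsilon$ centered at $y_{(k_1,\dots,k_{\nu-1},k_\nu+j)}$, $0\le j\le d$. An affine function *cuts* the cluster if it takes both positive and negative values on it.

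Suppose that none of the $M$ functions $z\mapsto W_i(z,0)+b_i$ cuts a given cluster. Then $G$ agrees on the cluster with a single affine function $p^Tz+p_0$. Applying (19) at one center with both values of $a$ shows that $|p|_1\ge R$ for small $\varepsilon$. Applying it with $a=0$ then gives $|p^Ty+p_0|\le2\sqrt\varepsilon\,|p|_1$ at every center $y$. Consecutive centers differ by $\pm2A_u^{-k_\nu}g_j$ with $1\le j\le d$, and $g_1,\dots,g_d$ form a basis. Therefore
$$c\lambda_d^{-N}|p|_1\le\max_{1\le j\le d}|p^TA_u^{-k_\nu}g_j|\le2\sqrt\varepsilon\,|p|_1,$$
which is impossible for small $\varepsilon$.

*Step 3: one unit cuts few clusters.* Fix an integer $\Delta\ge2$ with $d^2\lambda_1^{-\Delta}<\frac14$. Keep only the $\binom{\lfloor N/\Delta\rfloor}{\nu}$ clusters whose tuples consist of multiples of $\Delta$. Let $\ell(z)=p^Tz+p_0$ with $p\ne0$, and put $\chi(t)=2\max_l|p_l|\lambda_l^{-t}$. For small $\varepsilon$, uniformly in $p$,
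$$\sqrt\varepsilon\,|p|_1<\chi(t)/4\qquad(0\le t\le N+d).\tag{20}$$

Given $k_1,\dots,k_{i-1}$, define
$$\varphi_i(t)=\ell\Big(\mathbf 1+2\sum_{j<i}(-1)^jA_u^{-k_j}\mathbf 1\Big)+2(-1)^i\sum_{l=1}^dp_l\lambda_l^{-t}.$$
This is a sum of $d+1$ exponentials in $t$ with distinct bases, the first of which is constant. Call $t$ *critical* if two nonzero terms have moduli within a factor $2d$ of each other. The critical points lie in at most $\binom{d+1}2$ intervals, whose lengths are bounded in terms of the eigenvalues alone. At every other point one term dominates, and $|\varphi_i(t)|\ge\chi(t)/2$.

Suppose that, for some $i$, the interval $[k_i,k_i+d]$ contains no critical point of $\varphi_i$. There are two cases.

- If $i<\nu$, the later entries of the tuple are at least $k_i+\Delta$. So at each center of the cluster, $\ell$ differs from $\varphi_i(k_i)$ by at most $d^2\lambda_1^{-\Delta}\chi(k_i)<\chi(k_i)/4$.
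- If $i=\nu$, the values of $\ell$ at the centers are $\varphi_\nu(k_\nu+j)$. They have a common sign and moduli at least $\chi(k_\nu+j)/2$.

In both cases, (20) shows that $\ell$ does not cut the cluster.

Hence, among the clusters cut by $\ell$, each entry $k_i$ can take at most $K_1$ values once its predecessors are fixed, where $K_1$ depends only on the eigenvalues. So $\ell$ cuts at most $K_1^\nu$ clusters. Together with Step 2, this gives
$$M\ge K_1^{-\nu}\binom{\lfloor N/\Delta\rfloor}{\nu}\ge c\log^{d-2}(1/\varepsilon).\qquad∎$$

**Remark 1** Let $d=n$ in Theorem 4. MPC with horizon $N$ and terminal constraint $x_N=0$ has $O(N)$ variables and constraints. Its domain of attraction is $\sum_{k=1}^N[g_k]$, which contains $(1-K\lambda_1^{-N})\mathcal Z$. Any network with at least this domain of attraction has $\Omega(N^{n-2})$ units. Better training or more data cannot reduce this number.

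## 5 Examples

### 5.1 Example 1: an unstable rotation

The first example of [1] has
$$A=\begin{pmatrix}1&0.1\\-0.1&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0.05\\0.5&1\end{pmatrix},\qquad|u|_\infty\le0.5.$$
The eigenvalues $1\pm0.1\mathrm i$ are unstable. Their ratio is not a root of unity, because the only roots of unity in $\mathbb Q(\mathrm i)$ are $\pm1$ and $\pm\mathrm i$. So no positive power of $A$ has a real eigenvector, and (P) fails. By Theorem 3, no width and no horizon give the domain of attraction $\bar X$. By Theorem 1, every $X_\varepsilon$ is attained with $O(\log^2(1/\varepsilon))$ units. If the off-diagonal entries $\pm0.1$ of $A$ are replaced by $\pm1$, then $A^4=-4I$, and a finite network attains $\bar X$.

### 5.2 Example 2: the role of Assumption A2

Let $A=\mathrm{diag}(2,\frac12)$, $B=I$ and $\mathcal U=\{u:|u|_1\le1\}$. Then $\bar X=(-1,1)\times\mathbb R$ has a polyhedral closure, but Assumption A2 fails.

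Suppose that $\mathcal D(\hat J)=\bar X$. Invariance of the closure forces $\kappa_{\hat J}(\pm1,2s)=(\mp1,0)$ for all $s$. Let $\xi^\pm=2R(\mp1,0)^T+\nabla\hat J(\pm1,s)$. Optimality gives $\pm\xi_1^\pm\ge|\xi_2^\pm|$, so
$$|\xi_2^+|\le\xi_1^+\le\xi_1^+-\xi_1^-.$$
The right-hand side is bounded in $s$, because $\nabla\hat J$ is globally Lipschitz. Thus $\nabla\hat J(1,s)$ is bounded, which contradicts the strong convexity of $\hat J$. Assumption A2 therefore cannot be dropped from Corollary 1.

## 6 Conclusions and future work

For input-constrained plants with an invertible state matrix, we have identified two limits of piecewise quadratic ADP. Under Assumption A2, the whole stabilizable set is attainable exactly when its closure is polyhedral. Under Assumption A3, attaining the fraction $1-\varepsilon$ of it takes $\Theta(\log^{d-2}(1/\varepsilon))$ units.

The constructions use widely separated weights and do not fit the value function. They give the optimal input near the origin, but we claim no cost bound elsewhere. Future work includes the exact exponent for complex unstable eigenvalues, bounds for weights of limited size, and plants with state constraints.
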